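# Learning Stationary Correlated Equilibria in Many-Player Stochastic Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

In a stochastic game, a mediator coordinates the players by recommending actions. The recommendations form a stationary correlated equilibrium (CE) if they depend only on the current state and no player gains by disobeying. With $n$ players, $S$ states and $A$ actions each, estimating the whole game takes $SA^n$ samples, and the known methods that avoid this cost give up stationarity. We show that a stationary CE can be learned from a number of samples that is polylogarithmic in $n$ and quasi-polynomial in $S$ and $A$, at any fixed accuracy and discount factor. We also study the accuracy $\varepsilon$. For bounded $A$, the sample complexity is $S^{\Theta(1/\varepsilon^2)}$. For large $A$, its logarithm scales as $\varepsilon^{-3}$ for coarse CE, up to logarithmic factors, and between $\varepsilon^{-3}$ and $\varepsilon^{-4}$ for CE.

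## 1 Introduction

A stochastic game [27] models agents whose joint actions determine both their rewards and the next state of their environment. Every finite discounted game has an equilibrium that is *stationary*, meaning that play depends on the state alone [11]. Stationary correlated equilibria have been a target of multi-agent reinforcement learning since Correlated-Q learning [13].

The main statistical obstacle is the *curse of multiagency*: each state has $A^n$ joint actions. For Nash equilibria this cost is unavoidable [26]. For correlated equilibria, recent algorithms avoid it [7, 9, 16, 17, 19, 28].

However, those algorithms return policies that depend on the history or on a clock. They work backwards in time, so the continuation values are available when a state is solved. In a stationary equilibrium, these values depend on the very policy being chosen. The resulting fixed point is hard to compute [9], but the hard instances have two players and can be estimated from few samples. This leaves the statistical question open: *can a stationary CE be learned without exploring the joint action space?*

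### 1.1 Contributions & summary of results

We show that it can, although not with $\mathrm{poly}(n,S,A,1/\varepsilon)$ samples. The table gives the logarithm of the sample complexity at a constant discount factor. It omits constant factors and an additive $\log\log n$. CCE stands for coarse CE, and $\Lambda=\log(\log A/\varepsilon)$.

| Equilibrium | Upper bound | Lower bound |
|---|---|---|
| CE | $\min\{\log S\log A\log(nA)/\varepsilon^4,\ \log^2S\log^3A/\varepsilon^8\}$ | $\log S\log^2A/(\varepsilon^3\Lambda^{12})$ |
| CCE | $\log S\log^2A/\varepsilon^3$ | $\log S\log^2A/(\varepsilon^3\Lambda^{12})$ |
| Either, with $A$ bounded | $\log S/\varepsilon^2$ | $\log S/\varepsilon^2$ |

The first row is our main result (Theorem 4.1). At fixed accuracy, its exponent is optimal up to $\mathrm{poly}(\log\log A)$ when $n,S,A$ are polynomially related. The other two rows determine the power of $\varepsilon$ (Theorems 4.1–4.3).

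### 1.2 Related work

V-learning and its relatives find non-Markov equilibria from polynomially many samples [16, 19, 28]. Later algorithms find nonstationary Markov ones [7, 9, 17]. Stationary CCE are PPAD-hard to compute [9], even with a single controller [10]. We know of no published sample bound for stationary equilibria of general games that improves on the factor $A^n$, and of no superpolynomial lower bound.

Our upper bounds use the duality argument of Hart and Schmeidler [14], made algorithmic in [23]. They also use the fact that conditioning on a few samples removes correlations [20, 25, 29]. The principle that few players can be pivotal for a public signal appears in [1]. Sparsification by sampling is from [18], and query bounds logarithmic in $n$ for normal-form games are from [12]. Our lower bounds reduce from the Brouwer problem of [15, 26], with a unary encoding as in [2].

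## 2 Background

### 2.1 Stochastic games

There are $n\ge2$ players, $S\ge2$ states and $A\ge2$ actions per player. When the profile $a\in[A]^n$ is played at state $s$, player $i$ has mean reward $r_i(s,a)\in[0,1]$, and the next state is drawn from $P(\cdot\mid s,a)$. A stationary policy $\pi$ assigns a distribution $\pi_s$ over profiles to each state. For a discount factor $\gamma<1$, its value is
$$V_i^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big].$$

### 2.2 Correlated equilibria

A *modification* for player $i$ is a family of maps $\phi_s:[A]\to[A]$. It replaces her recommendation $a_i$ at state $s$ by $\phi_s(a_i)$.

**Definition 2.1.** A stationary policy is an *$\varepsilon$-CE* if no modification raises its player's value at any state by more than $\varepsilon$. It is an *$\varepsilon$-CCE* if this holds for modifications in which every $\phi_s$ is constant.

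A deviating player faces a Markov decision process, so history-dependent modifications gain nothing more. We write $\mathcal F$ for the set of all maps $[A]\to[A]$ when discussing CE, and for the constant maps when discussing CCE.

## 3 Learning Formulation

### 3.1 Feedback model

A query $(s,a)$ returns a next state drawn from $P(\cdot\mid s,a)$ and a random reward vector in $[0,1]^n$ with mean $r(s,a)$. We count queries and place no limit on computation. Throughout, $\varepsilon\le1$, the failure probability is $\delta\le1/3$, and
$$\eta=(1-\gamma)\varepsilon/32 .$$

### 3.2 Tests and samplers

Fix a state and omit it from the notation. Call its rewards and transitions a *stage model*. For $v\in[0,1]^S$, let
$$u_i^v(a)=(1-\gamma)r_i(a)+\gamma\langle P(\cdot\mid a),v\rangle .$$

A *test* $\theta=(\lambda,V)$ consists of a distribution $\lambda$ on $[n]\times\mathcal F$ and candidate values $V\in[0,1]^{n\times S}$. Its regret at a profile is
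$$R_\theta(a)=\sum_{i,\phi}\lambda(i,\phi)\big[u_i^{V_i}(\phi(a_i),a_{-i})-u_i^{V_i}(a)\big]\in[-1,1].$$

**Definition 3.1.** Let $\nu$ be a finitely supported distribution on tests. A *sampler of length $D$* for $\nu$ is a joint law of $(\theta,W,a)$ such that:

1. $\theta\sim\nu$, and the message $W$ takes at most $e^D$ values.
2. The profile $a$ is independent of $\theta$ given $W$.
3. $\mathbb E R_\theta(a)\le5\eta$ for every stage model.

A sampler does not depend on the game, so using it costs no queries.

## 4 Algorithm and Theoretical Results

At each state, the algorithm builds a short list of profiles that supports an approximate equilibrium for *every* candidate $V$. It then solves one fixed-point problem on these lists.

A *tremble* $\tilde a$ of $a$ replaces each coordinate, independently with probability $\eta$, by a uniform action. Put $Q_i^v(b,a)=\mathbb E\,u_i^v(b,\tilde a_{-i})$. We estimate this from the queried trembles that have $\tilde a_i=b$, using their mean reward and empirical next-state distribution. Call the estimate $\widehat Q_i^v(b,a)$, and let
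$$\widehat R_\theta(a)=\sum_{i,\phi}\lambda(i,\phi)\big[\widehat Q_i^{V_i}(\phi(a_i),a)-\widehat Q_i^{V_i}(a_i,a)\big].$$

> **Algorithm 1.** *Input:* a finite set of tests $\Theta_0$ and integers $M,N_0$ (see Appendix B).
>
> 1. For each state $s$, set $\Theta\leftarrow\Theta_0$ and start an empty list $Z_s$. Repeat $M$ times, or until $\Theta$ is empty:
>    - Draw $a$ from a sampler for the uniform distribution on $\Theta$, and append it to $Z_s$.
>    - Query $N_0$ independent trembles of $a$ at $s$.
>    - Delete every $\theta\in\Theta$ with $\widehat R_\theta(a)\le10\eta$.
> 2. Find $V$ and distributions $\pi_s$ on $Z_s$ such that, for all $s$, $i$ and $\phi\in\mathcal F$,
> $$V_i(s)=\mathbb E_{a\sim\pi_s}\widehat Q_i^{V_i}(a_i,a),\qquad \mathbb E_{a\sim\pi_s}\widehat Q_i^{V_i}(\phi(a_i),a)\le V_i(s)+12\eta. \tag{1}$$
> 3. Return the policy $\tilde\pi$ that recommends a tremble of $a\sim\pi_s$.

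**On the algorithm design:** One could try to build the lists by enumerating runs of no-swap-regret dynamics. For large $A$, such dynamics need $\exp(\varepsilon^{-\Omega(1)})$ rounds in the worst case [8, 24], so the enumeration would be doubly exponential. The difficulty is that a swap map has entropy up to $A\log A$. Our main samplers measure progress by the entropy of a few players' *actions*, which is far smaller.

### 4.1 Bounds on the sample complexity

**Theorem 4.1.** With probability at least $1-\delta$, Algorithm 1 returns a stationary $\varepsilon$-CE after $e^{O(D)}\log^3(n/\delta)$ queries, where
$$D=\min\left\{\frac{\log S\,\log A\,\log(nA)}{\eta^4},\ \ \frac{\log^2S\,\log^3A}{\eta^8},\ \ \frac{A^2\log A\,\log S}{\eta^2}\right\}.$$

**Theorem 4.2.** For stationary $\varepsilon$-CCE, the same guarantee holds with $D=\log S\log^2A/\eta^3$.

Appendix B.1 extends both theorems to learning from episodes, without a simulator.

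**Theorem 4.3.** There are constants $c,C>0$ for which the following holds. Let $\gamma=1/2$, $\varepsilon\le c$ and $n\ge S\ge\varepsilon^{-C}$. Any algorithm that returns a stationary $\varepsilon$-CCE with probability at least $2/3$ makes, in the worst case, at least:

- (a) $S^{c/\varepsilon^2}$ queries, for every $A\ge2$;
- (b) $\exp\big(c\log S\log^2A/(\varepsilon^3\Lambda^{12})\big)$ queries, if $\varepsilon^{-C}\le A\le S$.

Every $\varepsilon$-CE is an $\varepsilon$-CCE, so both bounds apply to CE.

**Proof sketch.** If the test were known, each player could play a stationary distribution of her random swap map, and the regret would be zero. We let a few heavily weighted players do this. All other players use the posterior given a short message. Their failure to react to $V$ is a sum of small independent terms, maximized over only $S$ next states, so it is small. The message is chosen to make the two groups nearly independent. A short message implies that each sampled profile deletes a sizable fraction of the tests.

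For the lower bounds, we build games in which the profile at one state must reproduce many bits of the continuation values. This closes a loop around a hard Brouwer function.

## 5 Conclusion

Stationary correlated equilibria can be learned without the curse of multiagency, at an unavoidable cost exponential in a power of $1/\varepsilon$. That power is $2$ for bounded action sets and $3$ for CCE with large action sets. For CE with large action sets we show only that it lies in $[3,4]$. The optimal dependence on $\gamma$ also remains open.

## A Technical Lemmas

**Lemma A.1** (Maximal inequalities; see [5]). Let $X_i=(X_{i,s})_{s\in[S]}$ be independent centered random vectors with $|X_{i,s}|\le b$. Let $v=\max_s\sum_i\operatorname{Var}X_{i,s}$. Then
$$\mathbb E\max_s\sum_iX_{i,s}\le\min\Big\{\sqrt{2v\log S}+\tfrac b3\log S,\ \ 2\Big(2\log S\sum_i\mathbb E\max_sX_{i,s}^2\Big)^{1/2}\Big\}.$$

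The first bound is Bernstein's. The second follows from symmetrization and the sub-Gaussian maximal inequality.

**Lemma A.2** ([26]; see also [3]). Let $\|x\|^2=\frac1d\sum_ux_u^2$. There are constants $L_0,\varepsilon_0>0$ with the following property. Given query access to an $L_0$-Lipschitz map $f:[0,1]^d\to[0,1]^d$, a randomized algorithm needs $2^{\Omega(d)}$ queries in the worst case to find, with probability $2/3$, a point with $\|f(x)-x\|\le\varepsilon_0$.

## B From Samplers to Equilibria

**Lemma B.1.** Let $a$ be drawn from a sampler of length $D$ for $\nu$, and let $\theta'\sim\nu$ be independent of it. Then $\Pr(R_{\theta'}(a)\le6\eta)\ge\eta^2e^{-D}/4$.

*Proof.* Markov's inequality applied to $1+R_\theta(a)$ gives $\Pr(R_\theta(a)\le6\eta)\ge\eta/2$. Let $q_w=\Pr(W=w)$ and $h_w=\Pr(R_\theta(a)\le6\eta\mid W=w)$. We have $\nu\ge q_w\,\nu(\cdot\mid w)$, and $a$ is independent of $\theta$ given $w$. Hence the probability in question is at least
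$$\sum_wq_w^2h_w\ge\sum_w(q_wh_w)^2\ge e^{-D}(\eta/2)^2.\qquad\square$$

**Lemma B.2.** Suppose every $\nu$ has a sampler of length $D\ge\log(SA/\eta)$. Then Algorithm 1 makes $e^{O(D)}\log^3(n/\delta)$ queries. With probability $1-\delta$, it returns an $\varepsilon/2$-equilibrium for the class $\mathcal F$.

*Proof.* **Parameters.** Let $\Theta_0$ consist of the tests in which $\lambda$ is uniform on a multiset of $m$ pairs, $V_i$ has entries in $\eta\mathbb Z$ for the players who appear, and $V_i=0$ for the others. Then
$$\log|\Theta_0|\le m\big(\log n+A\log A+S\log(2/\eta)\big).$$
Set
$$M=\big\lceil4\eta^{-2}e^D\log(2S|\Theta_0|/\delta)\big\rceil,\qquad N_0=\big\lceil C_0A\eta^{-3}(S+\log(nAM/\delta))\big\rceil,$$
where $C_0$ is a large constant. Let $m$ be least with $Me^{-m\eta^2/2}<1$. Since $M$ grows at most linearly in $m$, we have $m=O((D+\log\log(n/\delta))/\eta^2)$. The number of queries is at most $SMN_0$, as claimed.

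**Estimation.** Each tremble has $\tilde a_i=b$ with probability at least $\eta/A$. Apply Chernoff's bound to these counts. Then apply Hoeffding's inequality to the rewards and to each of the $2^S$ sets of next states. With probability $1-\delta/2$, every estimate satisfies $|\widehat Q_i^v-Q_i^v|\le\eta$ for all $v$. Call such estimates accurate.

**All tests are deleted.** Consider the smoothed stage model $a\mapsto(\mathbb Er(\tilde a),\mathbb EP(\cdot\mid\tilde a))$, and let $\tilde R_\theta$ be its regret. Its payoff at $(b,a_{-i})$ is within $\eta$ of $Q_i^v(b,a)$. Accurate estimates therefore give $|\widehat R_\theta-\tilde R_\theta|\le4\eta$.

By Lemma B.1 for the smoothed model, each iteration multiplies $\mathbb E[\,|\Theta|\,\mathbf 1\{\text{all estimates so far are accurate}\}]$ by at most $1-\eta^2e^{-D}/4$. So, with probability $1-\delta$, all estimates are accurate and $\Theta$ becomes empty at every state. Assume this from now on.

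**A solution of (1) exists.** Fix $s$ and an arbitrary test $(\lambda,V)$. Rounding $V$ down to the grid changes $\widehat R$ by at most $\eta$. Next replace $\lambda$ by the empirical law of $m$ draws from it. By Hoeffding's inequality, some outcome lowers $\widehat R$ by at most $\eta$ at every $a\in Z_s$. After zeroing the unused rows of $V$, the resulting test lies in $\Theta_0$ and was deleted. Hence
$$\min_{a\in Z_s}\widehat R_{(\lambda,V)}(a)\le12\eta .$$

By the minimax theorem, for each $V$ the set
$$\mathcal C_s(V)=\{\pi_s\in\Delta(Z_s):\ \mathbb E_{\pi_s}\widehat R_{(\lambda,V)}\le12\eta\text{ for all }\lambda\}$$
is nonempty. It is also convex and has a closed graph. Apply Kakutani's theorem to the correspondence that sends $(\pi,V)$ to $\prod_s\mathcal C_s(V)$ together with the point $(\mathbb E_{\pi_s}\widehat Q_i^{V_i}(a_i,a))_{i,s}$. A fixed point satisfies (1).

**The output is an equilibrium.** For any map $\phi$, the quantity $\mathbb E\,u_i^{V_i}(\phi(\tilde a_i),\tilde a_{-i})$ is within $2\eta$ of $\widehat Q_i^{V_i}(\phi(a_i),a)$. So the Bellman operator of $\tilde\pi$ maps $V_i$ to at least $V_i-2\eta$. The operator of any allowed modification maps it to at most $V_i+14\eta$. Iterating both operators bounds the gain by $16\eta/(1-\gamma)=\varepsilon/2$. $\square$

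### B.1 Learning from episodes

Suppose now that episodes start from an unknown distribution and end with probability $1-\gamma$ after each step. The gain from a modification is averaged over the initial state.

**Corollary B.3.** Under the hypothesis of Lemma B.2, a stationary $\varepsilon$-equilibrium in this sense can be learned from $e^{O(D)}\log^4(n/\delta)$ episodes, with probability $1-2\delta$.

*Proof.* We argue as in R-max [6]. The loop for a state queries only that state, so different loops can be interleaved. Solve (1) on the states whose loops have finished, with $V_i=1$ on the others. Run $\tilde\pi$ until an episode reaches an unfinished state, make that state's next query, and start again. Stop when $\lceil(2/\varepsilon)\log(2SMN_0/\delta)\rceil$ consecutive episodes reach no unfinished state.

There are at most $SMN_0+1$ attempts. With probability $1-\delta$, the final policy therefore reaches an unfinished state in an episode with probability at most $\varepsilon/2$. Every modification has value at most $V_i+14\eta/(1-\gamma)$, because values never exceed $1$. From the initial distribution, $\tilde\pi$ has value at least $V_i-2\eta/(1-\gamma)-\varepsilon/2$. $\square$

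## C Constructing the Samplers

Let $\theta=(\lambda,V)\sim\nu$, and draw $(J,\Phi)\sim\lambda$. A message is a random string generated from $\theta$, independently of $(J,\Phi)$ given $\theta$. A *fresh* draw is independent of all other draws given $\theta$ and the current message.

We write $H$ for entropy and $I$ for mutual information. Every loop condition below is a number determined by $\nu$, so the lengths of our messages are not random.

A random map $\Phi$ defines a Markov chain $b\mapsto\Phi(b)$ on $[A]$. We use two kinds of stationary distribution, chosen arbitrarily when the conditioning event is null:

- The *private strategy* $z_i(\theta)$ is stationary for $\Phi\sim\lambda(\cdot\mid i)$.
- The *public strategy* $y_i(W)$ is stationary for the law of $\Phi$ given $W$ and $J=i$.

Let $B_W=\Phi(b)$, where $b\sim y_J(W)$ is drawn with independent randomness. By stationarity, $B_W$ has law $y_i(W)$ given $W$ and $J=i$.

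Now let $W'$ be a message extending $W$, and write $y_i=y_i(W)$. Conditionally on $W'$, define:

- $p_i=\Pr(J=i)$, and $x_i$, the law of $B_W$ given $J=i$;
- $\bar V_i=\mathbb E[V_i\mid J=i]$;
- $f_{i,s}(b)=\mathbb E[V_i(s)\mid J=i,B_W=b]-\bar V_i(s)$, taken to be $0$ on null events;
- $\tau=\sum_ip_i\,\mathrm{TV}(x_i,y_i)$.

Pinsker's and Jensen's inequalities give
$$\mathbb E\tau\le\sqrt{I(B_W;W'\mid J,W)/2}.\tag{2}$$

**Lemma C.1.** Suppose that, given $W'$, the coordinates of $a$ are independent of each other and of $(\theta,J,\Phi)$. Let $L$ be a set of players, determined by $W'$, with $a_i\sim y_i$ for $i\in L$. Then the players in $L$ contribute at most
$$2\tau+\mathbb E_a\max_s\sum_{i\in L}X_{i,s},\qquad X_{i,s}=p_i\big(f_{i,s}(a_i)-\mathbb E_{y_i}f_{i,s}\big),$$
to $\mathbb E[R_\theta(a)\mid W']$.

*Proof.* Given $W'$ and $J=i$, the profile $a_{-i}$ is independent of $(\Phi(a_i),V_i)$, and $a$ is independent of $V_i$. Since $u_i^v$ is affine in $v$, player $i$ contributes $p_i$ times
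$$\sum_bx_i(b)\,\mathbb E\,u_i^{\bar V_i+f_{i,\cdot}(b)}(b,a_{-i})-\mathbb E\,u_i^{\bar V_i}(a).$$
Replacing $x_i$ by $y_i$ costs at most $\mathrm{TV}(x_i,y_i)$. The rewards then cancel, leaving $\gamma\,\mathbb E\sum_sP(s\mid a)f_{i,s}(a_i)$.

Each $f_{i,s}$ has mean zero under $x_i$ and takes values in an interval of length $1$. Centering it under $y_i$ therefore costs another $\mathrm{TV}(x_i,y_i)$. Sum over $i$ and bound the average over $s$ by the maximum. The expected maximum is nonnegative, so the factor $\gamma$ can be dropped. $\square$

Next let $Y_{i,s}$ be a fresh Bernoulli variable with mean $V_i(s)$, and put
$$g(w)=\max_{i,s}\ \Pr(J=i\mid w)\,I(\Phi;Y_{i,s}\mid J=i,\,W=w).$$
To *append a value bit* means to append $Y_{i,s}$ for a maximizing pair $(i,s)$.

**Lemma C.2.** Appending a value bit lowers $H(\Phi\mid J,W)$ by at least $\mathbb Eg(W)$. Moreover, $p_i\,\mathbb E_{x_i}f_{i,s}^2\le g(W')/2$ for all $i$ and $s$.

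*Proof.* The decrease is an expected sum, over players, of nonnegative terms, one of which is $g(W)$. For the second claim, condition on $W'$ and $J=i$. Pinsker's inequality and data processing give
$$2\,\mathbb E_{x_i}f_{i,s}^2\le I(B_W;Y_{i,s})\le I(\Phi;Y_{i,s}).\qquad\square$$

**The staged construction.** Fix an integer $q$. Start with an empty message and an empty set $K$ of players. Write $\alpha$ for a fresh draw from $\bigotimes_{i\in K}z_i(\theta)$. Run $\lceil1/\eta\rceil$ stages of the following form.

1. Extend the message to some $W$, and then to some $W'$ whose new part contains a draw $\alpha$. We will arrange that
$$I(B_W;W'\mid J,W)\le\eta^2.\tag{3}$$
2. Define this stage's profile by $a_i=\alpha_i$ for $i\in K$, and $a_i\sim y_i(W)$ independently for $i\notin K$.
3. Add to $K$ the $q$ outside players with the largest $p_i$, or all of them if fewer remain. Let $\mu$ be the sum of their $p_i$. Continue from $W'$.

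Player $J$ is added in at most one stage, so some stage has $\mathbb E\mu\le\eta$. The sampler is the triple $(\theta,W',a)$ of that stage. It satisfies condition 2 of Definition 3.1 by construction.

**Lemma C.3.** Let $L$ be the set of players still outside $K$ after that stage, and let $v=\max_s\sum_{i\in L}p_i^2\operatorname{Var}_{y_i}f_{i,s}$. Then
$$\mathbb ER_\theta(a)\le(1+\sqrt2)\eta+\mathbb E\sqrt{2v\log S}+\frac{\eta\log S}{3q}.$$

*Proof.* Given $(\theta,W)$, the profile has a product law in which each player already in $K$ uses $z_i(\theta)$. Her random swap preserves this law, so she contributes zero. The newly added players contribute at most $\mathbb E\mu\le\eta$. Every $i\in L$ has $p_i\le\mu/q$. For these players, apply Lemma C.1, inequalities (2) and (3), and the first bound of Lemma A.1. $\square$

### C.1 Proof of Theorem 4.1

By Lemma B.2, it suffices to construct samplers of the three stated lengths, up to constant factors.

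For the first two, take $q=\lceil\log S/\eta\rceil$, so that $|K|\le k:=q\lceil1/\eta\rceil=O(\log S/\eta^2)$. Then $v\le\mu/(4q)$, and Lemma C.3 gives $\mathbb ER_\theta(a)\le5\eta$.

We take $W'=(W,\alpha)$. Condition (3) then reads
$$\kappa:=I(B_W;\alpha\mid J,W)\le\eta^2.$$
While $\kappa>\eta^2$, we extend $W$ in one of two ways.

**First length.** Append a fresh copy of $(J,B_W)$, which has length $\log(nA)$. This lowers the potential $H(\alpha\mid W)$ by
$$I(J,B_W;\alpha\mid W)\ge\kappa>\eta^2.$$
The potential starts at zero and is nonnegative. It rises only when players join $K$, by at most $\log A$ per player. So there are at most $k\log A/\eta^2$ extensions over all stages. The final draws of the stages have total length at most $\lceil1/\eta\rceil k\log A$. The whole message has length $O(\log S\log A\log(nA)/\eta^4)$.

**Second length.** Append $t=\lceil2\log A/\eta^2\rceil$ fresh copies $\alpha^1,\dots,\alpha^t$ of $\alpha$. The chain rule gives
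$$\sum_jI(B_W;\alpha^j\mid J,W,\alpha^{<j})\le\log A.$$
By exchangeability, some $j$ has $I(B_W;\alpha\mid J,W,\alpha^{<j})\le\eta^2/2$. Therefore
$$\eta^2<\kappa\le I(B_W,\alpha^{<j};\alpha\mid J,W)\le I(\alpha^{<j};\alpha\mid J,W)+\eta^2/2 .$$
So the extension lowers the potential $H(\alpha\mid J,W)$ by at least $\eta^2/2$. As before, there are at most $2k\log A/\eta^2$ extensions. Each has length at most $tk\log A$, for a total of $O(\log^2S\log^3A/\eta^8)$.

**Third length.** No stages are needed here. Append value bits until $\mathbb Eg(W)\le\eta^2/(A\log S)$. Since $H(\Phi\mid J)\le A\log A$, Lemma C.2 bounds their number by $A^2\log A\log S/\eta^2$.

Draw $a\sim\bigotimes_iy_i(W)$, and use Lemma C.1 with $W'=W$ and $L=[n]$. Now $x_i=y_i$, so $\tau=0$ and each $f_{i,s}$ is already centered. Also,
$$\sum_ip_i^2\,\mathbb E\max_sf_{i,s}(a_i)^2\le\sum_ip_i^2\,A\max_s\mathbb E_{x_i}f_{i,s}^2\le Ag(W)/2 .$$
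The second bound of Lemma A.1 gives $\mathbb ER_\theta(a)\le2\,\mathbb E\sqrt{Ag(W)\log S}\le2\eta$. $\square$

### C.2 Proof of Theorem 4.2

Now $\Phi$ is a constant map. So $B_W$ can be identified with $\Phi$, and $H(\Phi\mid J)\le\log A$. Take $q=\lceil\log S\rceil$, so that $|K|=O(\log S/\eta)$.

Each stage consists of trials. A trial starts from the current message $W$ and appends a draw $\alpha$. It then appends value bits until $\mathbb Eg\le\eta^2/\log S$, producing $W'$. If (3) holds, the stage uses this pair. Otherwise a new trial starts from $W'$.

A rejected trial lowers $H(\Phi\mid J,W)$ by more than $\eta^2$. A value bit lowers it by more than $\eta^2/\log S$. Over all stages there are thus $O(\log A/\eta^2)$ trials and at most $\log A\log S/\eta^2$ bits. The total length is $O(\log S\log^2A/\eta^3)$.

For the regret, note that $\operatorname{Var}_{y_i}f_{i,s}\le\mathbb E_{x_i}f_{i,s}^2+\mathrm{TV}(x_i,y_i)$. Lemma C.2 then gives $v\le g(W')/2+\mu\tau/q$. Consequently
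$$\mathbb E\sqrt{2v\log S}\le\mathbb E\sqrt{g(W')\log S}+\mathbb E\frac{\mu+\tau}{\sqrt2}\le\Big(1+\frac1{\sqrt2}+\frac12\Big)\eta .$$
Lemma C.3 yields $\mathbb ER_\theta(a)\le5\eta$, and Lemma B.2 completes the proof. $\square$

## D Lower Bounds

Notation introduced in this appendix is local to it. We use rewards in $[-1,1]$, which changes $\varepsilon$ by a factor of two. Unspecified rewards are zero. The games can be padded with idle players, idle states and duplicate actions.

### D.1 A hard consistency problem

Let $1/\zeta$ be a power of two with $\zeta\le1/8$ and $2(2L_0+1)\sqrt\zeta\le\varepsilon_0$. Given $G:\{\pm1\}^N\to[-1,1]^N$ and a distribution $\mu$ on $\{\pm1\}^N$, put $\bar G=\mathbb E_\mu G$. Call $\mu$ *consistent* if
$$\frac1N\sum_{j:\,|\bar G_j|\ge\zeta}\mu(a_j\ne\operatorname{sign}\bar G_j)\le\zeta .$$

**Lemma D.1.** If $\zeta N$ is an integer, finding a consistent distribution requires $2^{\Omega(N)}$ queries to $G$.

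*Proof.* Take $f$ from Lemma A.2 with $d=\zeta N$. Arrange the bits in $d$ rows of length $1/\zeta$. Let $y(a)_u$ be the fraction of $+1$'s in row $u$, and set $G_{u,v}(a)=f_u(y(a))-v\zeta$ for $v=1,\dots,1/\zeta$.

Let $\mu$ be consistent. Put $z=\mathbb Ef(y(a))$ and $b=\operatorname{sign}\bar G$, with $\operatorname{sign}0=1$. Each row has at most two entries with $|\bar G_{u,v}|<\zeta$. So $a$ and $b$ differ in an expected fraction at most $3\zeta$ of their bits. Also $|y(b)_u-z_u|\le\zeta$ for every $u$.

It follows that $\mathbb E\|y(a)-z\|^2\le4\zeta$. The point $\bar y=\mathbb Ey(a)$ can be computed from $\mu$, and
$$\|f(\bar y)-\bar y\|\le\|f(\bar y)-f(z)\|+\|f(z)-\mathbb Ef(y(a))\|+\|z-\bar y\|\le2(2L_0+1)\sqrt\zeta\le\varepsilon_0.\quad\square$$

### D.2 Relays

Fix $\beta\le1/5$ and put $\rho=\beta/4$. Let $k$ be the largest power of two with
$$\varepsilon\le\beta^3/(72\sqrt k).\tag{4}$$
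Let $(\chi_{c,j})$ be a $k\times k$ Hadamard matrix, with $j$ read modulo $k$.

Our games have an absorbing sink with zero rewards, and every state moves there with probability at least $1-2\rho$. Moreover, each player's action matters at only one state. Fix an $\varepsilon$-CCE $\pi$ with values $V$. We use two facts.

- **(F1)** $|V_i(s)-\frac12\mathbb E_{\pi_s}r_i|\le\rho$ for every $i$ and $s$.
- **(F2)** At player $i$'s own state, $\mathbb E_{\pi_s}[u_i^{V_i}(b,a_{-i})-u_i^{V_i}(a)]\le\varepsilon$ for every action $b$.

Fact (F1) follows from the Bellman equation. For (F2), the performance difference identity [21] shows that always playing $b$ gains the displayed amount times the discounted number of visits to $s$. Starting from $s$, that number is at least one.

A *signal* is a pair $(s,F)$, where $F$ is a $[-1,1]$-valued function of the profile at state $s$. It is *clear* if its mean $\bar F=\mathbb E_{\pi_s}F$ satisfies $|\bar F|\ge\beta$.

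**Lemma D.2.** Let $(s_j,F_j)$, $j=1,\dots,J$, be signals with $J\le mk$, and let $t$ be a state. We can define the transitions at $t$ and give it $J$ players with actions $\pm1$, called messengers, with the following property. For every clear signal $j$, messenger $j$ plays $\operatorname{sign}\bar F_j$ with probability at least $1-\beta$. The construction adds $Jk2^m$ states, each with at most $J$ players.

*Proof.* Add states $(h,c,\sigma)$ with level $h\in[J]$, $c\in[k]$ and $\sigma\in\{\pm1\}^m$. Each state of level $h$ has its own messengers $1,\dots,h$, whose actions we denote by $\alpha_j$. Treat $t$ as level $J+1$, with messengers $1,\dots,J$. Put $g(j)=\lceil j/k\rceil$.

A state of level $h$ has the following two branches, each of probability $\rho$. All remaining probability goes to the sink.

- *Direct branch, for $h\le J$.* Move to $s_h$ if $\alpha_h=1$, and to the sink otherwise. Messenger $h$ is paid $F_h$ at $s_h$.
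- *Shared branch, for $h\ge2$.* Move to $(h-1,c,\sigma)$, with $c$ uniform. Given $c$, the signs $\sigma_g$ are independent, with means $\sum_{j<h:\,g(j)=g}\chi_{c,j}\alpha_j/(4\sqrt k)$ clipped to $[-1,1]$. At $(h-1,c,\sigma)$, messenger $j<h$ is paid $\chi_{c,j}\sigma_{g(j)}$ times the action of that state's own messenger $j$.

Fix a clear signal $j$ with sign $b$, and use induction on the level.

At level $j$, (F1) shows that the messenger's value satisfies $bV(s_j)\ge\beta/4$. So playing $b$ beats playing $-b$ by at least $\rho\beta/8=\beta^2/32$, whatever the others do.

At level $h>j$, the induction hypothesis and (F1) give, for all $c$ and $\sigma$,
$$b\,\chi_{c,j}\,\sigma_{g(j)}\,V(h-1,c,\sigma)\ge\tfrac12(1-2\beta)-\rho\ge\tfrac14 .$$
Switching from $-b$ to $b$ never lowers the probability that $\sigma_{g(j)}=b\chi_{c,j}$. It raises this probability by $1/(4\sqrt k)$ when the other terms $\chi_{c,j'}\alpha_{j'}$ of her group sum to at most $3\sqrt k$ in absolute value. By orthogonality and Chebyshev's inequality, that happens for at least $8/9$ of all $c$. So, whatever the others do, the switch gains at least
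$$\frac\rho2\cdot\frac89\cdot\frac1{4\sqrt k}\cdot\frac12=\frac\beta{72\sqrt k}.$$

In both cases, (F2) and (4) bound the probability of playing $-b$ by $\beta$. $\square$

### D.3 Proof of Theorem 4.3(a)

Take $\beta=\zeta$, so that $k=\Theta(\varepsilon^{-2})$. Let $m=\lfloor\frac16\log_2S\rfloor$ and $N=mk$. Apply Lemma D.2 with target $s_0$ and signals $(s_0,G_j)$, $j\in[N]$, where $G$ is evaluated at the actions of the messengers of $s_0$.

The numbers of states and players are $O(m^2k^32^m)=O(k^3\sqrt S)$, which is at most $S$ when $C$ is large. By Lemma D.2, the law of the messengers' actions at $s_0$ is consistent. One query to $G$ simulates a query to the game. Lemma D.1 now gives the bound $2^{\Omega(N)}=S^{\Omega(1/\varepsilon^2)}$. $\square$

### D.4 Proof of Theorem 4.3(b)

Let $R=\lceil\log(1/\varepsilon)\rceil$, $\beta=1/R$ and $L=\sqrt{2\log(4k)}$. Then $k=\Theta(\varepsilon^{-2}R^{-6})$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $S$ and $A$. In particular, $L\beta=o(1)$.

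The players at $s_0$ will hold more bits than one relay can carry. They are made to reproduce these bits by opponents who search for a discrepancy, as in adversarial training [22].

**Flat words.** For $w\in\mathbb R^k$, let $\hat w(c)=k^{-1/2}\sum_j\chi_{c,j}w_j$. Call a word $w\in\{\pm1\}^k$ *flat* if $\max_c|\hat w(c)|\le L$. By Hoeffding's inequality, at least half of all words are flat. Let $\Pi(w)$ be a nearest flat word in Hamming distance, and let $\mathrm{dist}(w)$ be that distance.

We use random masks, as in selected mapping [4]. The bounded differences inequality gives $\mathbb E\,\mathrm{dist}(w)\le\sqrt k$ for uniform $w$. Take uniform masks $\xi_1,\dots,\xi_R\in\{\pm1\}^k$ and write $\odot$ for the coordinatewise product. For each fixed $w$, the same inequality shows that
$$\frac1R\sum_r\mathrm{dist}(w\odot\xi_r)\le\sqrt k+\frac k{\sqrt R}=o(k)\tag{5}$$
fails with probability at most $e^{-2k}$. By a union bound, we can fix masks for which (5) holds for all $w$.

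**Players at $s_0$.** Put
$$\ell=\lfloor\log_2A\rfloor,\qquad\ell'=\Big\lfloor\frac{\log A}{\log(2k\ell)}\Big\rfloor,\qquad m=\Big\lfloor\frac{\log S}{4\log(4k\ell)}\Big\rfloor,\qquad T=R\lceil\sqrt k/R\rceil .$$
All four are positive under our hypotheses, and $\sqrt k\le T\le2\sqrt k$.

There are $T$ groups of $m$ *critics*, and each critic supervises $\ell'$ *teams*. A team has $\ell$ *cells* and $k$ *generators*. Generator $j$ chooses bit $j$ of a word $x_v$ for each cell $v$ of her team. For each of her teams, a critic chooses a *challenge* $(v,c,\sigma)$, consisting of a cell, a row $c\in[k]$ and a sign. Every player has at most $A$ actions.

Let $N=k\ell\ell'mT/R$, and split $[N]$ into blocks of size $k$. Index the cells by pairs $v=(u,r)$, where $u$ is a block and $r\in[R]$. Let $a^r\in\{\pm1\}^N$ be the string whose block $u$ is $x_{(u,r)}\odot\xi_r$. Let $\mu$ be the law of $a^r$ under $\pi_{s_0}$, with $r$ uniform. We will show that $\mu$ is consistent.

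**Encoder states.** Each block $u$ has an encoder state. It is the target of a relay for the $k$ signals $(s_0,\frac1R\sum_rG_j(a^r))$, $j\in u$, whose means are $\bar G_j$. Let $w_u$ be the word its messengers play, and put $e_{(u,r)}=\Pi(w_u\odot\xi_r)$. Write $\bar w_u$, $\bar e_v$ and $\bar x_v$ for means under $\pi$, and let $h_v(c)=\mathbb E\,\hat e_v(c)\in[-L,L]$.

**Answer states.** With probability $\rho$, state $s_0$ selects a uniform group and a uniform index in $[\ell']$. It then moves to an answer state, which records this selection and the $m$ corresponding challenges. Otherwise it moves to the sink. Each team is thus selected with probability $\omega=\rho/(T\ell')$.

An answer state is the target of a relay for $mR\le mk$ signals. For each recorded challenge $(v,c,\sigma)$, these are
$$\tfrac12\big(\hat e_v(c)/L+1-2i/R\big),\qquad i\in[R],$$
at the encoder state of $v$. The critic is paid $\sigma$ times the average action of these $R$ messengers.

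The means of these signals are $\beta$ apart, so at most two are unclear. By Lemma D.2 and (F1), the critic's value at the answer state is $\sigma h_v(c)/(2L)+O(\beta)$.

**Rewards at $s_0$.** If her team's challenge is $(v,c,\sigma)$, generator $j$ receives $\sigma\chi_{c,j}x_{v,j}$. A critic receives $-\frac\omega{2L}\sum\sigma\hat x_v(c)$, summed over her teams. This lies in $[-1,1]$ because $T\ge\sqrt k$. Up to a term that her action does not affect, her payoff $u_i^{V_i}$ at $s_0$ is
$$\frac\omega{4L}\sum_{\text{her teams}}\Big[\sigma\big(h_v(c)-\hat x_v(c)\big)+O(L\beta)\Big].\tag{6}$$

**Consistency.** Generator $j$ can deviate to independent bits with means $(\bar e_{v,j})_v$. So (F2) gives $\mathbb E\,\sigma\chi_{c,j}(\bar e_{v,j}-x_{v,j})\le2\varepsilon$. Summing over $j$ and dividing by $\sqrt k$ shows that every team satisfies
$$\mathbb E\,\sigma\big(h_v(c)-\hat x_v(c)\big)\le2\varepsilon\sqrt k=o(1).$$

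For each team, put $\Delta=\max_{v,c}|h_v(c)-\mathbb E\hat x_v(c)|$. A critic can deviate to fixed challenges that attain these maxima. By (F2) and (6), the average of $\Delta$ over her teams is at most
$$2\varepsilon\sqrt k+\frac{4LT\varepsilon}\rho+O(L\beta)=o(1).$$
Parseval's identity gives $\frac1k\|\bar e_v-\bar x_v\|_1\le\Delta$ for every cell of the team.

Now take $j\in u$ with $|\bar G_j|\ge\zeta$. This signal is clear, because $\beta\le\zeta$ for small $\varepsilon$. Lemma D.2 therefore gives
$$\mu(a_j\ne\operatorname{sign}\bar G_j)\le\beta+\frac1{2R}\sum_r\Big(|\bar x_{(u,r),j}-\bar e_{(u,r),j}|+|\bar e_{(u,r),j}-\xi_{r,j}\bar w_{u,j}|\Big).$$
Averaged over all $j\in[N]$, the first difference is $o(1)$ by the bound on $\Delta$, and the second is $o(1)$ by (5). Hence $\mu$ is consistent for small $\varepsilon$.

**Counting.** The numbers of states and players are at most $(4k\ell)^m\,\mathrm{poly}(k,\log S)\le S^{1/4}\,\mathrm{poly}(k,\log S)$. This is at most $S$ when $C$ is large and $\varepsilon$ is small. A query to the game costs at most $R$ queries to $G$. Finally,
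$$N=\Omega\Big(\frac{k^{3/2}\log S\log^2A}{R\Lambda^2}\Big)=\Omega\Big(\frac{\log S\log^2A}{\varepsilon^3\Lambda^{12}}\Big).$$
By Lemma D.1, at least $2^{\Omega(N)}/R=2^{\Omega(N)}$ queries are needed. $\square$
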